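# Separating Energy-Based Models from Generators via Random Projections and Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural samplers and variational methods replace an energy-based model with a generator, a network that turns noise into samples. Fitting a generator is NP-hard, but this does not tell us whether a small one exists, because its weights may depend on the model in any way. We give a negative answer to the existence question. If exponentially hard one-way functions exist, there are pairwise conditional models on $N$ variables whose joint law of inputs and outputs is at total variation distance $1-N^{-\omega(1)}$, and reverse KL divergence $N^{1-o(1)}$, from every polynomial-size generator. The same holds for plain Ising models under a less standard, worst-case circuit assumption. The proof shrinks latent spaces by random projections and then uses generators to generate other generators. If small generators always existed, this would solve every NP search problem on average with circuits of size $2^{O(n/\log n)}$. We show that this exponent is optimal for relativizing arguments.

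## 1 Introduction

A high-dimensional distribution can be described by scoring its configurations or by producing them. Energy-based models, including Ising models and conditional random fields, take the first route [1, 2]. Latent-variable models, flows, diffusion models and language models with a scratchpad take the second. Much of approximate inference converts the first description into the second, by training a network to sample from one given energy function [3, 4]. This raises a basic question about representation: *does every energy-based model have a generator of polynomial size?* The contrast between evaluating and generating a distribution goes back to the start of distribution learning [5].

Known lower bounds restrict either the training or the architecture. Long and Servedio showed that no efficient algorithm turns a restricted Boltzmann machine into an accurate generator unless $\mathrm{RP}=\mathrm{NP}$ [6]. Such reductions hide a hard solution in the model, and a generator built for that model can simply store it. Size lower bounds are known for autoregressive models without latent variables [7], for classes of probabilistic circuits [8], and for constant-depth circuits [9]. Lin et al. [7] also show that latent variables suffice to match the *support* of any energy-based model, which leaves the probabilities undecided. In cryptography, sets that are easy to recognize but hard to generate have been postulated, as keyless multi-collision-resistant hashing and as incompressible problems [10, 11]. These postulates essentially assume the separation. To our knowledge it has not been derived from the hardness of an ordinary search or decision problem.

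We give such a derivation. Our key observation is that describing a good generator is itself an optimization problem, and therefore defines another energy-based model. If all models had small generators, one generator could output exponentially many others, each specialized to part of a hard problem. A random projection of each latent space makes the resulting hierarchy cheap to search. For conditional models this contradicts exponentially hard one-way functions. For Ising models, a single level of the construction contradicts a worst-case assumption.

Some assumption is unavoidable, since all these models have small generators if $\mathrm{NP}\subseteq\mathrm{P/poly}$ [12]. For conditional models we also determine how much hardness a relativizing proof needs: $2^{\omega(n/\log n)}$ is enough, and $2^{\Omega(n/\log n)}$ is not.

## 2 Preliminaries

Circuits consist of constants and NAND gates. Their size counts inputs, gates and outputs, and is taken to be at least 2. We write $\log$ for the base-two logarithm and measure KL divergence in nats.

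### 2.1 Energy-Based Models and Generators

Let $E(x,y)$ be a quadratic polynomial in $N\ge2$ binary variables, whose non-constant coefficients are integers of magnitude at most $64N^3$. It defines the *conditional model*
$$p(x,y)=2^{-|x|}\,\frac{e^{-E(x,y)}}{Z(x)},\qquad Z(x)=\sum_y e^{-E(x,y)},$$
where $|x|$ is the length of $x$. This is a pairwise conditional random field with uniform inputs, or equivalently an Ising model in a random field. When $x$ is empty we call $p$ an *Ising model*.

A *generator* is a circuit fed with uniform random bits. We identify it with its output distribution $q$. Any finite-precision network of polynomial size, run for polynomially many steps, is a polynomial-size generator.

A generator for a conditional model outputs the whole pair $(x,y)$. It is not handed $x$, so it may choose $y$ first and then plant an input around it [13]. For example, if $f$ is a one-way permutation, the pair $(x,f^{-1}(x))$ is easy to generate.

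The *overlap* of $p$ and $q$ is $1-d_{TV}(p,q)$. For every event $F$,
$$1-d_{TV}(p,q)\le q(F)+p(F^c).\tag{1}$$
We call a class of models *generable* if, for some constant $c$, each of its $N$-variable models has a generator of size at most $N^c$ and overlap at least $N^{-c}$. This is a very weak form of approximation.

### 2.2 Hardness Assumptions

A *distributional search problem* is a sequence of circuits $f_n,R_n$ of size $\mathrm{poly}(n)$, where $f_n$ takes at most $2^n$ values. An instance $z$ is drawn by applying $f_n$ to uniform bits. A witness for $z$ is a string $w$ with $R_n(z,w)=1$. A solver *fails* on $z$ if a witness exists and the solver does not output one.

**Assumption 1.** Some distributional search problem has no solvers of size $2^{O(n/\log n)}$ whose failure probability is at most $2^{-n^{1/3}}$ for all large $n$.

This follows from any one-way function on $n$-bit inputs that is secure against circuits of size $2^{\Omega(n)}$. The elliptic-curve discrete logarithm is a standard candidate; see [14] for its generic security with preprocessing.

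The class FewP consists of the NP languages that have a verifier with at most polynomially many witnesses per input.

**Assumption 2.** For every $\delta>0$, some language in FewP has no circuits of size $O(2^{(1-\delta)n})$ on $n$-bit inputs.

This is a worst-case assumption. It says that when witnesses are much longer than inputs, a lookup table cannot always be improved by an exponential factor. It is less standard than Assumption 1, and we use it only for Ising models.

### 2.3 Random Projections

Let $\alpha(r)=Ar+v \bmod 2$, where $A\in\{0,1\}^{m\times\ell}$ and $v\in\{0,1\}^m$ are uniform and independent. The points $\alpha(r)$, $r\in\{0,1\}^\ell$, are uniform and pairwise independent. If $S\subseteq\{0,1\}^m$ has density $\theta>0$, the number of $r$ with $\alpha(r)\in S$ has mean $2^\ell\theta$ and variance at most $2^\ell\theta$. Chebyshev's inequality gives
$$\Pr[\text{the image of }\alpha\text{ misses }S]\le \frac1{2^\ell\theta}.\tag{2}$$
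This estimate is classical [15]. As in hashing-based inference [16], we call restriction to a random affine subspace a *random projection*. We apply it to the latent bits of a generator.

## 3 Combining Generators with Random Projections

We need one more notion. A *score circuit* takes an instance $x\in\{0,1\}^n$ and a solution $w$. Its value $V(x,w)\in[0,1]$ is the fraction of its outputs that equal 1. Write $V^*(x)=\max_wV(x,w)$. The *regret* of a solver $W$ is $\mathbb E_x[V^*(x)-V(x,W(x))]$, for uniform $x$.

### 3.1 Lower Bounds for All Polynomial-Size Generators

Our main result is the following.

**Theorem 1.** *Under Assumption 1, there are conditional models $p_i$ on $N_i\to\infty$ variables and numbers $\epsilon_i\to0$ with the following properties. The interaction graph of $p_i$ has degree at most $N_i^{\epsilon_i}$, and its coefficients have magnitude at most $N_i^{\epsilon_i}$. For every constant $C$ and all large $i$, every generator $q$ of size at most $N_i^C$ satisfies*
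$$d_{TV}(p_i,q)\ge1-N_i^{-C},\qquad D_{KL}(q\,\|\,p_i)\ge N_i^{1-\epsilon_i}.$$
*Under Assumption 2, the same holds with Ising models.*

*Proof.* See Appendix. ∎

The KL bound is nearly the largest possible, because a point mass on the mode has divergence at most $N_i\ln2$. For an Ising model, $D_{KL}(q\|p)$ is exactly the gap between $\ln Z$ and the variational lower bound given by $q$. Under Assumption 2, therefore, every variational family of polynomial-size generators has a worst-case gap of $N^{1-o(1)}$, even with exact entropies and global optimization.

The theorem rests on two unconditional implications, which are of separate interest.

**Theorem 2.** *Suppose conditional models are generable. Then there is a constant $\kappa\ge 2$ such that, for every integer $L\ge1$ and $\eta\in(0,1]$, every score circuit of size $s$ with $n$ instance bits has a solver of regret at most $\eta$ and size at most*
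$$2^{\lceil n/L\rceil}\,(3Ls/\eta)^{\kappa^L}.\tag{3}$$
*Consequently, Assumption 1 is false.*

**Theorem 3.** *Suppose Ising models are generable. Then there is a $\delta>0$ such that every language in FewP has circuits of size $O(2^{(1-\delta)n})$.*

Both proofs are in the appendix. In (3), each of $L$ levels searches over $n/L$ bits and costs a polynomial increase in size, so we can afford $L=\Theta(\log n)$ levels. A similar balance gives the exponent $n/\log n$ in Hirahara's worst-case to average-case reductions [17].

### 3.2 Shrinking the Latent Space

A generator may use far more random bits than the entropy of its output. The first step is to reduce its seed to roughly the length of the instance, however long the solutions are. We treat two cases together, for a score circuit $V(a,w)$ with $a\in\{0,1\}^b$.

* *Conditional case.* A pair $(a,w)$ is *good* if $V(a,w)=V^*(a)$, and $\nu$ is the uniform distribution on $\{0,1\}^b$.
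* *Ising case.* $V$ has one output and is satisfiable. A pair is *good* if $V(a,w)=1$, and $\nu$ is the law of $a$ in a uniformly random good pair.

**Proposition 1.** *Suppose the corresponding class of models is generable. Then there is a constant $d$ with the following property. For every $V$ of size at most $s$ and every $\varepsilon\in(0,1/2]$, there is a circuit $G$ of size at most $(s/\varepsilon)^d$, with at most $b+d\log(s/\varepsilon)$ input bits, such that*
$$\Pr_{a\sim\nu}\big[\,G(r)\text{ is a good pair }(a,w)\text{ for some seed }r\,\big]\ge1-\varepsilon .$$

The proof, in the appendix, takes many copies of one model to turn small overlap into nearly complete coverage. It then applies a random projection. Hashing shortens seeds in a similar way in coding theorems for time-bounded Kolmogorov complexity [18].

## 4 Algorithm: Generating Generators

Proposition 1 does not yet give a useful solver. Applied to all $n$ instance bits, it leaves more than $2^n$ seeds to search. We therefore split the instance as $x=(u,a)$, with a short suffix $a$, and apply the proposition separately for each prefix $u$. The search over seeds is now cheap, but there are too many generators to store. The next proposition shows that finding the generator for $u$ is a problem of the original kind, with a shorter instance.

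**Proposition 2.** *Suppose conditional models are generable. Then there is a constant $d'$ with the following property. Let $V$ be a score circuit of size at most $s$ with instance $(u,a)$, where $a\in\{0,1\}^b$, and let $\varepsilon\in(0,1/2]$. There are a score circuit $V'$ with instance $u$ and size at most $(s/\varepsilon)^{d'}$, and a circuit $\mathrm{Dec}$ of size at most $2^b(s/\varepsilon)^{d'}$, such that the following holds. If $W'$ has regret $\eta$ for $V'$, then $(u,a)\mapsto \mathrm{Dec}(u,a,W'(u))$ has regret at most $\eta+3\varepsilon$ for $V$.*

*Proof.* Let $P=s/\varepsilon$ and $\ell=\lfloor b+d\log P\rfloor$. Fix a universal circuit $U(g,r)$ of size $\mathrm{poly}(P)$, with program $g\in\{0,1\}^m$ and seed $r\in\{0,1\}^\ell$. We choose it so that every circuit of size at most $P^d$, with at most $\ell$ inputs and $|w|$ outputs, equals $U(g,\cdot)$ for some $g$. Define
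$$\phi(u,g,a)=\max_r V\big((u,a),U(g,r)\big)\in[0,1].$$
Apply Proposition 1 to $V$ with $u$ fixed, and keep only the $w$-part of the output. This gives, for every $u$,
$$\max_g\mathbb E_a\,\phi(u,g,a)\ge\mathbb E_aV^*(u,a)-\varepsilon.\tag{4}$$

Draw $t=\lceil(s+m+2)/\varepsilon^2\rceil$ independent uniform suffixes. There are at most $2^{s+m}$ pairs $(u,g)$, and $2^{s+m}\cdot2e^{-2t\varepsilon^2}<1$. By Hoeffding's inequality and a union bound, we can fix $a_1,\dots,a_t$ such that
$$\Big|\frac1t\sum_{j=1}^t\phi(u,g,a_j)-\mathbb E_a\,\phi(u,g,a)\Big|\le\varepsilon\quad\text{for all }u,g.\tag{5}$$
A solution of the new problem is a program together with one seed for each test suffix:
$$V'\big(u,(g,r_1,\dots,r_t)\big)=\frac1t\sum_{j=1}^tV\big((u,a_j),U(g,r_j)\big).$$
Concatenating the outputs of $t$ copies of $V$ makes this a score circuit of size $\mathrm{poly}(P)$. Maximizing over the seeds gives the empirical average in (5). Hence, by (4) and (5),
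$$V'\big(u,(g,r_1,\dots,r_t)\big)\le\mathbb E_a\phi(u,g,a)+\varepsilon,\qquad (V')^*(u)\ge\mathbb E_aV^*(u,a)-2\varepsilon.$$

The circuit $\mathrm{Dec}$ reads the program $g_u$ from $W'(u)$, tries all $2^\ell$ seeds, and returns the candidate $U(g_u,r)$ that scores highest on $(u,a)$. Its size is $2^b\,\mathrm{poly}(P)$. Its average score is
$$\mathbb E_{u,a}\,\phi(u,g_u,a)\ \ge\ \mathbb E_uV'(u,W'(u))-\varepsilon\ \ge\ \mathbb E_u(V')^*(u)-\eta-\varepsilon\ \ge\ \mathbb E_{u,a}V^*(u,a)-\eta-3\varepsilon .\qquad∎$$

The factor $2^b$ appears in the size of $\mathrm{Dec}$ but not in the size of $V'$. The seeds $r_j$ certify that $g$ reaches random targets, as in the set-size protocol of Goldwasser and Sipser [19], so $V'$ never has to search. This is what allows us to iterate.

**Algorithm 1** (solver for a score circuit $V_0$).

*Fixed in advance.* Split the instance into blocks $x_1,\dots,x_L$ of at most $\lceil n/L\rceil$ bits. For $i=1,\dots,L$, obtain $V_i$ and the universal circuit $U_i$ from $V_{i-1}$ by Proposition 2, removing the last remaining block. The instance of $V_L$ is empty. Store one optimal solution $w_L$ of $V_L$.

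*On input $x$:*

1. For $i=L,\dots,1$:
   * Read the program $g$ contained in $w_i$.
   * Among all candidates $U_i(g,r)$, let $w_{i-1}$ maximize $V_{i-1}\big((x_1,\dots,x_{L-i+1}),\cdot\big)$.
2. Return $w_0$.

The recursion needs the separate normalizers $Z(x)$ of a conditional model. The number of optimal programs can vary enormously with the prefix, so a single normalizer might put nearly all the mass on a few prefixes. For this reason Theorem 3 uses only one level, and we do not know how to obtain the Ising case of Theorem 1 from Assumption 1.

## 5 Tightness

It is natural to ask whether $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, or an arbitrary one-way function, could replace our assumptions. To pose this question relative to an oracle, we let the energy be any integer-valued function computed by an oracle circuit, and we charge each oracle gate for its wires. Quadratic energies enter our proofs only as an encoding of gates, so Theorem 2 holds for these general models relative to every oracle.

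**Theorem 4.** *There is an oracle relative to which both of the following hold.*

1. *Every conditional model whose energy has a circuit of size $s$ has a generator of size $\mathrm{poly}(s)$ within total variation distance $2^{-s}$. This includes models with empty $x$.*
2. *Let $T=\lfloor2^{n/(1000\log n)}\rfloor$. There are polynomial-time functions $f_n:\{0,1\}^n\to\{0,1\}^n$ such that, for all large $n$, no circuit of size $T$ inverts $f_n$ with probability greater than $1/T$.*

*Proof.* See Appendix. ∎

Thus a relativizing proof cannot lower the order of the exponent in Assumption 1. For either class of models, it cannot work from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ or from one-way functions of security $2^{n^{0.99}}$. Hirahara and Nanashima proved a barrier at the same scale for worst-case to average-case reductions [20]. Our oracle gives each model a sampler protected by a secret key. The analysis applies a form of Unruh's presampling [21] once per level.

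## 6 Conclusions

Under complexity assumptions, energy-based models cannot always be compiled into generators of polynomial size, whatever the architecture and however long the training. For conditional models, exponentially hard one-way functions suffice, and the hardness we require is optimal for relativizing proofs. For Ising models the separation follows from a worst-case assumption on FewP.

The hard models come from an existence argument and occur at infinitely many sizes. It remains open to identify natural hard families, and to prove the Ising case from Assumption 1.

## References

[1] Y. LeCun, S. Chopra, R. Hadsell, M. Ranzato, F. Huang. A tutorial on energy-based learning. 2006.

[2] J. Lafferty, A. McCallum, F. Pereira. Conditional random fields. ICML, 2001.

[3] D. Wu, L. Wang, P. Zhang. Solving statistical mechanics using variational autoregressive networks. Physical Review Letters, 2019.

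[4] F. Noé, S. Olsson, J. Köhler, H. Wu. Boltzmann generators. Science, 2019.

[5] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.

[6] P. Long, R. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. ICML, 2010.

[7] C.-C. Lin, A. Jaech, X. Li, M. Gormley, J. Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.

[8] J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

[9] S. Lovett, E. Viola. Bounded-depth circuits cannot sample good codes. CCC, 2011.

[10] N. Bitansky, Y. Kalai, O. Paneth. Multi-collision resistance: a paradigm for keyless hash functions. STOC, 2018.

[11] N. Bitansky, H. Lin. One-message zero knowledge and non-malleable commitments. TCC, 2018.

[12] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science, 1986.

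[13] F. Krzakala, L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. Physical Review Letters, 2009.

[14] H. Corrigan-Gibbs, D. Kogan. The discrete-logarithm problem with preprocessing. EUROCRYPT, 2018.

[15] B. Chor, O. Goldreich. On the power of two-point based sampling. Journal of Complexity, 1989.

[16] L.-K. Hsu, T. Achim, S. Ermon. Tight variational bounds via random projections and I-projections. arXiv:1510.01308, 2015.

[17] S. Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. STOC, 2021.

[18] Z. Lu, I. Oliveira, M. Zimand. Optimal coding theorems in time-bounded Kolmogorov complexity. ICALP, 2022.

[19] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC, 1986.

[20] S. Hirahara, M. Nanashima. On worst-case learning in relativized Heuristica. FOCS, 2021.

[21] D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.

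[22] R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS, 1990.

[23] A. Fiat, M. Naor. Rigorous time/space trade-offs for inverting functions. SIAM Journal on Computing, 1999.

[24] N. Mazor, R. Pass. The non-uniform Perebor conjecture for time-bounded Kolmogorov complexity is false. ITCS, 2024.

[25] S. Hirahara, R. Ilango, R. Williams. Beating brute force for compression problems. STOC, 2024.

[26] I. Rosenberg. Reduction of bivalent maximization to the quadratic case. Cahiers du Centre d'Études de Recherche Opérationnelle, 1975.

## A Appendix: Proofs

### Proof of Theorem 2

*The bound (3).* Run Algorithm 1 with $\varepsilon=\eta/(3L)$. The stored solution has regret zero. By Proposition 2, each level adds at most $3\varepsilon$, so the final regret is at most $\eta$.

Let $s_0=s$, $P_i=s_i/\varepsilon$ and $s_{i+1}=P_i^{d'}$. Then $V_i$ has size at most $s_i$, and $P_{i+1}\le P_i^{d'+1}$. The $L$ decoders and the stored solution have total size at most
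$$(L+1)\,2^{\lceil n/L\rceil}P_0^{(d'+1)^L}.$$
Since $L+1\le P_0=3Ls/\eta$, this gives (3) with $\kappa=d'+2$.

*Distributional problems.* We reduce to uniform instances by the hashing method of Impagliazzo and Levin [22], keeping track of the instance length. Fix a problem $(f,R)$ and a large $n$. Put $K=\lceil2n^{1/3}\rceil$. For $0\le j\le n+K$, let $\mathcal Z_j$ be the set of instances whose probability lies in $(2^{-j-1},2^{-j}]$. There are at most $2^n$ instances, so those outside all the $\mathcal Z_j$ have total probability at most $2^{-K}$.

Fix $j$. Take a random affine map $\alpha$ from $\{0,1\}^{j+K+1}$ to the inputs of $f$, and an independent random affine map $h$ from instances to $\{0,1\}^{j+2K+1}$. Let $I$ be the image of $f\circ\alpha$. Call $z\in\mathcal Z_j$ *isolated* if $z\in I$ and no other element of $I$ has hash value $h(z)$.

By (2), $\Pr[z\notin I]\le2^{-K}$. Since $|I|\le2^{j+K+1}$, a hash collision with $z$ has probability at most $2^{-K}$. We can therefore fix $\alpha$ and $h$ so that the non-isolated instances carry at most a fraction $2^{1-K}$ of the probability of $\mathcal Z_j$.

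Consider the polynomial-size score circuit
$$V^{(j)}\big(v,(r,w)\big)=\mathbf 1\big\{h(f(\alpha(r)))=v\ \text{ and }\ R(f(\alpha(r)),w)=1\big\}.$$
Suppose $z$ is isolated and has a witness. Then the instance $v=h(z)$ has a solution, and every solution contains a witness for $z$.

Take a solver for $V^{(j)}$ with regret $\eta=2^{-3K-1}$. It fails on at most $\eta2^{j+2K+1}=2^{j-K}$ values of $v$. Distinct isolated instances have distinct hash values, and each has probability at most $2^{-j}$. So the isolated instances on which the solver fails have total probability at most $2^{-K}$.

Given $z$, run these solvers for all $j$ and test their answers with $R$. The failure probability is at most $(n+K+4)2^{-K}\le2^{-n^{1/3}}$.

To bound the size, choose $L=\lfloor\log n/(2\log\kappa)\rfloor$, so that $\kappa^L\le\sqrt n$. Each $V^{(j)}$ has at most $2n$ instance bits, and $3Ls/\eta=2^{O(n^{1/3})}$. By (3), the total size is $2^{O(n/\log n)+O(n^{5/6})}=2^{O(n/\log n)}$. This contradicts Assumption 1. ∎

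### Proof of Theorem 3

We use the circuit form of Fiat–Naor inversion [23], proved in [24, 25]:

> If $F:\{0,1\}^\ell\to\{0,1\}^\ell$ has a circuit of size $S\ge\ell$, then some circuit of size $2^{4\ell/5}\,\mathrm{poly}(S)$ returns a preimage of every point in the image of $F$. The polynomial does not depend on $F$.

Take a FewP language whose verifier $V(a,w)$ on $n$-bit inputs has size $s=\mathrm{poly}(n)$ and at most $B=\mathrm{poly}(n)$ witnesses per input. We may assume that the language has a member of length $n$.

Let $\gamma>0$ be a small constant, and apply the Ising case of Proposition 1 with $\varepsilon=2^{-\gamma n}$. For large $n$, the resulting circuit $G$ has size at most $2^{2d\gamma n}$ and at most $(1+2d\gamma)n$ input bits. Every member $a$ has $\nu(a)\ge1/(B2^n)$. Hence at most $B2^{(1-\gamma)n}$ members are not covered by $G$. We store these in a table.

Define $F(r)=(1,a)$ if $G(r)=(a,w)$ and $V(a,w)=1$, and $F(r)=0^{n+1}$ otherwise. Then $(1,a)$ is in the image of $F$ exactly when $a$ is a covered member. Pad the input and output of $F$ to a common length $\ell\le(1+2d\gamma)n$. Running the inverter and checking its answer decides membership in the image with size $2^{(4/5+O(d\gamma))n}$. This is at most $2^{0.9n}$ for a suitable $\gamma$ that depends only on $d$.

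Together with the table, we obtain circuits of size $O(2^{(1-\delta)n})$, where $\delta=\min(\gamma/2,\,1/10)$ does not depend on the language. ∎

### Proof of Theorem 1

By Theorem 2 or Theorem 3, the relevant class is not generable. So for each integer $i\ge2$ it contains a model $\mu_i$, on some number $m_i\ge2$ of variables, whose overlap with every generator of size at most $m_i^{\,i}$ is less than $m_i^{-i}$.

Let $p_i$ be the product of $k_i=m_i^{\lfloor\sqrt i\rfloor}$ independent copies of $\mu_i$. It belongs to the same class and has $N_i=k_im_i\to\infty$ variables. Put $\epsilon_i=9/(1+\lfloor\sqrt i\rfloor)$. The degrees and coefficients of $p_i$ are at most $64m_i^3\le m_i^9=N_i^{\epsilon_i}$.

Fix $C$. For large $i$ we have $N_i^C\le m_i^{\,i}$. Let $q$ be a generator of size at most $N_i^C$. Its marginal $q_j$ on the $j$-th copy is a generator of no greater size, so
$$d_{TV}(p_i,q)\ge d_{TV}(\mu_i,q_j)\ge1-m_i^{-i}\ge 1-N_i^{-C}.$$
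Also $1-m_i^{-i}\ge3/4$. Subadditivity of entropy and Pinsker's inequality now give
$$D_{KL}(q\|p_i)\ge\sum_{j=1}^{k_i}D_{KL}(q_j\|\mu_i)\ge 2\left(\tfrac34\right)^2k_i\ge N_i^{1-\epsilon_i}.\qquad∎$$

### Proof of Proposition 1

We may take $s$ to be an integer. Let $c$ be the exponent in the definition of generable, and let $P=s/\varepsilon\ge4$. Let $k$ be a power of two in $[P^{d_0},2P^{d_0}]$, where the constant $d_0$ is chosen below. Put $N=ks\le P^{d_0+1}$.

*The model.* Introduce one variable for each gate of $V$. A NAND gate with inputs $u,v$ and output $z$ receives the standard penalty [26]
$$uv+2uz+2vz-2u-2v-3z+3 .$$
This is $0$ when $z=1-uv$ and at least $1$ otherwise. Let
$$\Phi=(s+1)\cdot(\text{sum of the penalties})-(\text{number of outputs equal to }1).$$
The function $\Phi$ is integer-valued. It is at least $1$ if some gate is wrong, and otherwise it lies in $[-s,0]$ and decreases with the score.

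Pad with unused variables to exactly $s$ variables, take $k$ disjoint copies, and set $E=2N\sum_{j=1}^k\Phi_j$. The non-constant coefficients have magnitude at most $2N(15s(s+1)+s)\le64N^3$. In the conditional case, let $x=(a_1,\dots,a_k)$. In the Ising case, let $x$ be empty. Call the resulting model $p$.

Given $x$, every non-minimal energy exceeds the minimum by at least $2N$. So $y$ is a minimizer except with probability at most $2^Ne^{-2N}\le e^{-N}$. In a minimizer, all $k$ pairs $(a_j,w_j)$ are good. In the conditional case, the $a_j$ are independent with law $\nu$. In the Ising case, they are independent with law $\nu$ conditionally on $y$ being a minimizer.

*Coverage.* Let $q$ be a generator for $p$ with size at most $N^c$ and overlap at least $N^{-c}$. Let $G_1$ run $q$, choose $j\in\{1,\dots,k\}$ uniformly, and output $(a_j,w_j)$. Put $\theta=N^{-c}2^{-b}/(4k)$, and define
$$D=\big\{a:\ \Pr[G_1\text{ outputs a good pair with first part }a]<\theta\big\}.$$
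Let $F$ be the event that some pair $(a_j,w_j)$ is good and has $a_j\in D$. Then
$$q(F)\le k2^b\theta=N^{-c}/4,\qquad p(F^c)\le e^{-N}+(1-\nu(D))^k .$$

Suppose that $\nu(D)>\varepsilon/2$. Both $N$ and $k\varepsilon/2$ are at least $P^{d_0-1}$, so (1) gives
$$\tfrac34P^{-c(d_0+1)}\le\tfrac34N^{-c}\le2\exp(-P^{d_0-1}).$$
This is false for all $P\ge4$ once $d_0$ is large enough in terms of $c$. Hence $\nu(D)\le\varepsilon/2$.

*Projection.* Let $\ell=\lceil\log(2/(\varepsilon\theta))\rceil=b+O(\log P)$. Let $\alpha$ be a random affine map from $\{0,1\}^\ell$ to the inputs of $G_1$, and put $G=G_1\circ\alpha$. By (2), each $a\notin D$ is left uncovered by $G$ with probability at most $\varepsilon/2$.

Averaging over $a\sim\nu$, we can fix $\alpha$ so that the uncovered instances, including those in $D$, have $\nu$-mass at most $\varepsilon$. The circuit $G$ has size $\mathrm{poly}(P)$, and all constants depend only on $c$. ∎

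### Proof of Theorem 4

We use oracles with multi-bit answers. Encoding them as one Boolean oracle changes the size of the generators only polynomially and does not help the inverter.

*The oracle.* Let $f=(f_n)$ be independent uniformly random functions $f_n:\{0,1\}^n\to\{0,1\}^n$. Put $\ell_j=2^{2^j}$ for $j\ge1$. We define levels $O_1,O_2,\dots$ in order.

Read each $e\in\{0,1\}^{\ell_j}$ as the description of a conditional model $p_e$ with at most $\ell_j$ variables, whose energy circuit may call $f,O_1,\dots,O_{j-1}$. Malformed strings describe a fixed trivial model. Independently for each $e$, choose a uniform $\mathrm{key}(e)\in\{0,1\}^{\ell_j}$. For $r\in\{0,1\}^{4\ell_j}$, let the values $O_j(e,\mathrm{key}(e),r)$ be independent samples from $p_e$. A query with any other key returns $\bot$.

*Part 1.* An energy circuit of size $s$ calls only levels with $\ell_i\le s$, and it has a description of length at most $C_0s^2$ for a constant $C_0\ge1$. Take the first $j$ with $\ell_j\ge C_0s^2$, so that $\ell_j=O(s^4)$. The model is then $p_e$ for some $e$ at level $j$. Its generator is $r\mapsto O_j(e,\mathrm{key}(e),r)$.

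The law of this generator is the empirical distribution of $2^{4\ell_j}$ samples over at most $2^{\ell_j}$ outcomes. Its expected distance from $p_e$ is at most $\frac12 2^{-3\ell_j/2}$. By McDiarmid's inequality, the distance exceeds $2^{-\ell_j}$ with probability at most $\exp(-2^{2\ell_j-1})$. A union bound over $e$ and the Borel–Cantelli lemma show that, almost surely, all generators at all sufficiently high levels are this accurate. Small models can use a fixed high level.

*Part 2.* Fix a large $n$. A *$(j,S)$-adversary* consists of an $S$-bit advice string $a$ and a deterministic algorithm. The advice may depend on the whole oracle and on extra randomness. The algorithm receives $a$ and $f_n(w)$, for a fresh uniform $w$, and makes at most $T$ queries to $f,O_1,\dots,O_j$. It succeeds if it outputs a preimage of $f_n(w)$. Its success probability is averaged over everything, including the oracle.

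Let $\sigma$ be the success probability of the best circuit of size $T$, as a function of the oracle. Giving that circuit as advice defines a $(J,T^3)$-adversary with success probability $\mathbb E\sigma$. Here $J\le\log n$ is the last level with $\ell_J\le T$.

**Claim.** *Suppose $n/20\le\ell_j\le T$ and $S\le2^{n/100}$. Then every $(j,S)$-adversary yields a $(j-1,ST^8)$-adversary whose success probability is smaller by at most $2T^{-2}$.*

To prove the claim, let $H=(f,O_1,\dots,O_{j-1})$ and $u=ST^4$. Run the adversary, with the same advice, on independent challenges $w_1,\dots,w_u$. Let $\tau_i$ consist of $w_i$ and the level-$j$ queries and answers of run $i$.

Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be its law when $O_j$ is resampled given $H$, independently of $a$. By data processing, the divergence of $(H,a,\tau_1,\dots,\tau_u)$ under $\mathbb P$ from its law under $\mathbb Q$ is at most $I(a;O_j\mid H)\le S$. By the chain rule, some fixed $i$ satisfies
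$$\mathbb E_{\mathbb P}\,D_{KL}\big(\mathbb P(\tau_i\mid H,a,\tau_{<i})\,\big\|\,\mathbb Q(\tau_i\mid H,a,\tau_{<i})\big)\le S/u=T^{-4}.$$
Consider the hybrid experiment that draws $(H,a,\tau_{<i})$ from $\mathbb P$ and then draws $\tau_i$ from the conditional law under $\mathbb Q$. Success in run $i$ is determined by $(H,a,\tau_i)$. By Pinsker's inequality, its probability in the hybrid is within $T^{-2}$ of the original.

In the hybrid, $w_i$ is uniform, and $O_j$ has its prior law conditioned on the recorded answers. Call $e$ *open* if some recorded query to $e$ returned a value other than $\bot$.

* If $e$ is open, its key is known, and each new $r$ returns a fresh sample from $p_e$.
* If $e$ is not open, its key is uniform among those not yet tried. Since $uT\le2^{n/50}$, run $i$ finds such a key with probability at most $T/(2^{\ell_j}-uT)\le T^{-2}$.

The new advice consists of $a$, the recorded queries and answers, and $T$ fresh samples from $p_e$ for each of the at most $uT$ open $e$. It is independent of $w_i$ and has length $O(S+uT^3)\le ST^8$. The new algorithm answers level-$j$ queries itself. It repeats earlier answers, uses the next stored sample for a new query with an open $e$ and the correct key, and returns $\bot$ otherwise. This reproduces the hybrid unless a new key is found, which proves the claim.

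Apply the claim from level $J$ downwards, as long as $\ell_j\ge n/20$. The advice length stays below $T^{3+8\log n}\le2^{n/100}$. Each remaining level has a table of at most $n2^{0.3n}$ bits, and we add these tables to the advice. The resulting adversary queries only $f$ and uses $S\le2^{n/3}$ bits of advice.

Now make the hybrid argument once more, with $f_n$ in place of $O_j$, with $H=(f_m)_{m\ne n}$, and with $u=ST^4$. Each transcript also records $f_n$ at the challenge point and at the adversary's output. At a cost of $T^{-2}$, we may then assume that $f_n$ is fixed on at most $u(T+2)$ recorded points and is uniformly random elsewhere, independently of the advice. The adversary can succeed only in one of three ways:

* The challenge point $w$ is recorded.
* The value $f_n(w)$ equals the value at a recorded point.
* One of its at most $T+1$ new points equals $w$ or happens to have the same value.

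These events have total probability $O(uT2^{-n})\le T^{-2}$.

Altogether $\mathbb E\sigma\le(2\log n+2)T^{-2}$. By Markov's inequality, $\Pr[\sigma>1/T]\le(2\log n+2)/T$, which is summable in $n$. By the Borel–Cantelli lemma, Part 2 holds almost surely. Almost every oracle therefore satisfies both parts. ∎
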